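# Ellipticity is Necessary for Bayes Optimality of Spatial Depth Classifiers in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers based on spatial depth are Bayes optimal for elliptic populations, because an elliptic density is a function of its own depth. We prove the converse in high dimensions. For a density with finite variance that does not concentrate near a point, spatial depth yields the Bayes rule against all normal competitors only if the density is exactly elliptic. No smoothness, symmetry or unimodality is assumed. The result covers every log-concave density once the dimension exceeds an absolute constant. Under further moment conditions, we prove a linear stability bound whose constant does not depend on the dimension. For bounded data, the converse extends to localized spatial depth at the scales recommended for high-dimensional problems. Finally, in every dimension above one, localized spatial depth can be optimal for a regular non-elliptic density only at isolated scales.

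## 1 Introduction

Consider $J$ classes in $\mathbb R^d$ with priors $\pi_j$, distributions $F_j$ and densities $f_j$. The Bayes rule assigns $x$ to the class with the largest $\pi_jf_j(x)$. A depth based classifier first replaces $x$ by its $J$ depths and then works with these numbers alone. This reduction is attractive when $d$ is large, and it is important to know when it loses nothing.

Let $u(x)=x/\|x\|$ and $u(0)=0$. Given a positive definite matrix $\Sigma$, the *spatial depth* [20, 21] of $x$ with respect to $F$ is
$$\mathrm{SPD}(x,F)=1-\big\|E\,u\big(\Sigma^{-1/2}(x-X)\big)\big\|,\qquad X\sim F .$$
Ghosh and Chaudhuri [9] established the optimality of maximum depth classifiers for unimodal elliptic location families. Dutta and Ghosh [5, Theorem 1] proved that, for arbitrary elliptic classes, the posterior probabilities follow an additive logistic model in the spatial depths. Their proof rests on the identity
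$$f(x)=\psi\big(\mathrm{SPD}(x,F)\big).\tag{1}$$
Ellipticity plays the same role in [8, 14]; see also the discussion in [18]. Dutta and Ghosh showed by contour plots that (1) fails for two particular non-elliptic densities, and this led them to localize the depth. It remained open whether ellipticity is needed for (1), or is only a convenient way to obtain it.

Two examples show what is involved. In **E1**, taken from [5], the components of $X$ are independent and exponential. Here one wants to know whether (1) is nearly true when $d$ is large. In **E2**, the density is constant on each of a nested family of slightly displaced and deformed spheres. Their centres, shapes and masses are all free, and one may try to tune them until they become the depth contours of the resulting distribution. A limit theorem cannot exclude this, since the deformations may be arbitrarily small.

In Section 2, we show that in high dimensions, under a mild non-concentration condition, both (1) and Bayes optimality force exact ellipticity. In Section 3, we bound the distance from ellipticity by a constant multiple of the error in (1). Section 4 deals with localized spatial depth, and Section 5 has some concluding remarks. The proofs are collected in the Appendix. All results concern population depths, so they describe errors that remain with unlimited training data.

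## 2 Bayes optimality of SPD implies ellipticity

Let $X\sim F$ have a density $f$, and put $Z=\Sigma^{-1/2}X$. We call $F$ *$\Sigma$-elliptic* if $Z$ is spherically symmetric about some point. When $\Sigma=\mathrm{Cov}(X)$, this is ordinary elliptic symmetry. Consider the following properties.

**(D)** Identity (1) holds almost everywhere for some Borel function $\psi$.

**(B)** For every normal class $G=N_d(\mu,\Sigma)$ and all positive priors, the Bayes risk for $F$ against $G$ is attained by a rule that depends only on $(\mathrm{SPD}(x,F),\mathrm{SPD}(x,G))$.

The function $\psi$ need not be monotone or continuous. Property (B) allows any rule in the depth-depth plot, including those of [5] and [14].

Assume that $\tau^2=E\|Z-EZ\|^2$ is finite, and define the effective dimension
$$d_*=\tau^2/\lambda_{\max}(\mathrm{Cov}\,Z)\le d .$$
If $\Sigma=\mathrm{Cov}(X)$, then $\tau^2=d_*=d$. For a constant $L\ge1$, we use the condition

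**(A1)** $\ \sup_zE\|z-Z\|^{-3}\le L\tau^{-3}$.

**Theorem 1.** *For every $L$ there is a $d_0(L)$ such that, if (A1) holds and $d_*\ge d_0(L)$, then:*

*(a) Each of (B) and (D) holds if and only if $F$ is $\Sigma$-elliptic.*

*(b) With equal priors, the maximum SPD classifier attains the Bayes risk for $F$ against every translate of $F$ if and only if $F$ is $\Sigma$-elliptic with a radially non-increasing density.*

Condition (A1) is mild. When $\Sigma=\mathrm{Cov}(X)$, it holds with $L$ depending only on $M$ if the density of $Z$ is at most $M^d$. It also holds if the four-dimensional coordinate marginals of $Z$ have densities at most $M$. For log-concave densities, $L$ is an absolute constant (see Remark 1 in the Appendix).

**Corollary 1.** *There is an absolute constant $d_0$ such that, for $d\ge d_0$ and $\Sigma=\mathrm{Cov}(X)$, a log-concave distribution on $\mathbb R^d$ satisfies (B) or (D) if and only if it is elliptically symmetric.*

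The idea of the proof is as follows. In high dimensions, the depth contours are close to spheres. An infinitesimal rigid motion of $F$ displaces these contours, and (1) makes the displacement satisfy a linear integral equation. We show that a solution is determined by the motion of the centres of the contours. Up to a small relative error, the velocity of each centre is a positively weighted average of the velocities of all the centres. A maximum principle then leaves at most $d$ independent solutions. The rigid motions have dimension $d+d(d-1)/2$, so a subspace of dimension $d(d-1)/2$ does not move the contours at all. This subspace consists of all rotations about one point.

We know of no earlier converse for SPD over a nonparametric class. For half-space depth, Dutta, Ghosh and Chaudhuri [6] showed that the depth and density contours of an $l_p$-symmetric law agree only when $p=2$. Related questions are surveyed in [17]. Girard and Stupfler [10] showed that extreme spatial quantile contours need not follow density contours. The works [13, 22] ask whether spatial ranks or depths determine $F$, and [11] concerns their estimation.

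Symmetry theorems are known for level sets of Riesz potentials [19]. However, SPD involves the length of the gradient of a potential, and it lacks the monotonicity used there. Our proof borrows two familiar ideas: differentiating an equation along rotations (see, e.g., [3]), and the near orthogonality of high-dimensional observations [12].

## 3 Distance from ellipticity and the error of the depth model

Identity (1) is also used as a model for density estimation [7], and one may hope that it holds approximately for many non-elliptic populations. Let $H(f,g)=\|\sqrt f-\sqrt g\|_2$ be the Hellinger distance, and put
$$\delta(F)=\inf_\psi H\big(f,\psi(\mathrm{SPD}(\cdot,F))\big),$$
where $\psi(\mathrm{SPD}(\cdot,F))$ ranges over probability densities. We strengthen (A1) as follows, without trying to minimize the order of the moments.

**(A2)** $\ \Sigma=\mathrm{Cov}(X)$, $\ E\|Z-EZ\|^{20}\le Ld^{10}$, $\ \sup_zE\|z-Z\|^{-20}\le Ld^{-10}$, and $E\{e^T(Z-EZ)\}^4\le L$ for all unit vectors $e$.

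Log-concave distributions with $d\ge21$ satisfy (A2) with an absolute $L$.

**Theorem 2.** *For every $L$ there are $d_0(L)$ and $C(L)$ such that the following holds under (A2) when $d\ge d_0(L)$. Let $z_0$ be the spatial median of $Z$.*

*(a) The Hellinger distance between the law of $u(Z-z_0)$ and the uniform law on the sphere is at most $C(L)\,\delta(F)$.*

*(b) One can couple $Z$ with a vector $Z^\circ$, spherically symmetric about $z_0$, so that*
$$E\min\{1,\|Z-Z^\circ\|\}\le C(L)\,\delta(F).$$

The norm in (b) is not divided by $\sqrt d$, although $\|Z-z_0\|$ is of that order.

In **E1**, we have $\|z_0-EZ\|=O(1)$ by (2) below. So $d\sum_iu_i(Z-z_0)^4\to9$ in probability, while the limit under the uniform law is $3$. The distance in (a) therefore tends to $\sqrt2$, and $\delta(F)$ stays bounded away from zero as $d\to\infty$.

## 4 The effect of localization

With the Gaussian kernel $k(t)=\exp(-t^2/2h^2)$, the localized spatial depth $\mathrm{LSPD}_h(x,F)$ of [5] is a constant multiple of
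$$\Gamma_h(z)=E\,k(\|z-Z\|)-\big\|E\{k(\|z-Z\|)\,u(z-Z)\}\big\|,\qquad z=\Sigma^{-1/2}x .$$
The choice $h=\infty$ gives SPD. Let (B$_h$) and (D$_h$) denote (B) and (D) with $\mathrm{LSPD}_h$ in place of SPD.

The high-dimensional analysis in [5, Theorem 4] supports scales $h$ of order $\sqrt d$ or larger. For bounded data, these scales add no new populations.

**Theorem 3.** *For every $L$ there is a $d_0(L)$ such that the following holds. Assume (A1), $d_*\ge d_0(L)$, $\|Z-EZ\|\le L\tau$ almost surely, and $\tau/L\le h<\infty$. Then (D$_h$) holds if and only if $F$ is $\Sigma$-elliptic, and (B$_h$) holds only if $F$ is $\Sigma$-elliptic.*

The multi-scale classifier of [5] uses a continuum of scales. For that situation we have a converse in every dimension above one.

**Theorem 4.** *Let $d\ge2$. Suppose that $f$ has bounded continuous derivatives up to order four, and that $\{\nabla f\ne0\}$ is connected. If $F$ is not $\Sigma$-elliptic, then the set of $h$ for which (B$_h$) or (D$_h$) holds has no accumulation point in $[0,\infty)$.*

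The connectedness condition holds, for instance, if $f$ has finitely many critical points. For such a non-elliptic density, a scale drawn from a continuous distribution, as in [5], has neither property with probability one. The optimality obtained in [5] as $h\to0$ thus holds only in the limit. The proof uses a small-scale expansion in the spirit of symmetry results for the heat equation [1, 16].

## 5 Concluding remarks

In high dimensions and under (A1), elliptic populations are exactly those for which spatial depth loses no information against normal competitors. Under (A2), populations that nearly satisfy (1) are nearly elliptic. For bounded data, localization at scales of order $\sqrt d$ does not enlarge the class.

We have not settled the converse for SPD in small dimensions, or without a condition such as (A1). Our proof also gives no useful numerical value of $d_0(L)$. We know of no non-elliptic solution of (1) for any $d\ge2$.

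## Appendix: Proofs and Mathematical Details

We work with the standardized distribution, so that $\Sigma=I$. For Lemmas 1–5, rescale so that $\tau=1$, and put $\varepsilon=d_*^{-1/2}\ge d^{-1/2}$. Three cases are treated together.

* **Case I:** $h=\infty$, and (A1) and (D) hold.
* **Case II:** $h=\infty$, and (A2) holds.
* **Case III:** the assumptions of Theorem 3 hold.

Constants $C$ depend only on $L$, and $a\asymp b$ means $a/C\le b\le Ca$. The symbol $o(1)$ denotes a quantity bounded by a function of $(L,\varepsilon)$ that tends to zero with $\varepsilon$. We assume that $\varepsilon$ is small. Put $r_*=t_*=\infty$ in Cases I and II, and $r_*=4L$, $t_*=3L$ in Case III.

Let $Y\sim F$, $D=\|x-Y\|$, $R(x)=E\{k(D)u(x-Y)\}$ and $\Gamma=\Gamma_h$. We abbreviate $u(x-Y)$ to $u$. Its derivatives of order $j$ are $O(D^{-j})$, and (A1) makes $D^{-2}$ uniformly integrable. Hence $R$ is $C^2$, and it may be differentiated twice under the expectation.

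The field $R$ is the gradient of $E\int_0^Dk$, and it has a zero. For $h=\infty$, take the spatial median, at which $ED\le1$. In Case III, minimize over the ball of radius $L$ about $EY$. The minimum is interior because $R$ points outward on the boundary. We put the origin at this zero and write
$$x=r\theta,\qquad Y=s\theta',\qquad c=\theta^T\theta',\qquad A=(r^2+s^2)^{1/2},\qquad \xi=u(R),$$
where $\theta,\theta'$ are unit vectors and $0<r<r_*$. In Case III, $s\le 2L$.

We have $E\{Yk(s)/s\}=0$ and $E\{k(s)/s\}\ge1/C$. So $\|EY\|\le C\|\mathrm{Cov}(Y,k(s)/s)\|\le C\varepsilon$. Thus, for unit vectors $e$,
$$\|EY\|\le C\varepsilon,\qquad E(e^TY)^2\le C\varepsilon^2,\qquad Es^2\le2,\qquad P(1/C\le s\le4)\ge\tfrac12 .\tag{2}$$

Let $\theta$ move along a unit speed great circle with parameter $\alpha$, and put $\Lambda=r\partial_r$. We write $\partial^j$ for any composition of $j$ of the operators $\Lambda$ and $\partial_\alpha$. All bounds are uniform over great circles. The gradient in $\theta$ at fixed $r$ is denoted by $\nabla_S$. If $\eta$ is the length of the projection of $Y$ on the plane of the circle, then $\eta\le s$, and the Cauchy–Schwarz inequality gives
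$$E\eta^2\le C\varepsilon^2,\qquad E(\eta/s)\le C\varepsilon,\qquad E(\eta/s^2)=o(1).\tag{3}$$

**Lemma 1:** $\ E[(A/D)^2;\,D<A/2]=o(1)\,r^2/(1+r)^4$.

**Proof of Lemma 1:** On the event $\mathcal N=\{D<A/2\}$, we have $\theta^TY>3A^2/(8r)\ge\max(3r/8,3s/4)$. So $s\asymp A\asymp r$ there, and $P(\mathcal N)\le C\min(\varepsilon,\varepsilon^2/r^2)$. By Hölder's inequality and (A1), the expectation is at most $Cr^2\varepsilon^{1/3}$. This proves the claim for $r$ below any constant depending on $L$, and settles Case III. In Case II, $r^2$ times the expectation is at most $CE[s^4D^{-2};\mathcal N]=o(1)$.

It remains to treat large $r$ in Case I. We use (D) to exclude clumps of mass far from the origin. Put $N=\|R\|$, $\lambda=ED^{-1}$ and $Q=\nabla R=E\{(I-uu^T)/D\}$.

Suppose that $Y$ is within distance $a$ of the line $x+\mathbb Re$ and that $|e^TY|\le a$. Then $Y$ lies in a fixed ball of radius $2a$. So, by (A1) and (2), with probability at least $1/2$ we have $s\le4$ and $Y$ is at distance at least $1/C$ from the line. It follows that
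$$e^TQe\ge\frac1{C(1+r)^3},\qquad 1-N^2=E\|u-R\|^2\ge\frac1{C(1+r)^2}.$$
In the other direction,
$$1-N^2+\|R-\theta\|^2=E\|u-\theta\|^2\le8/r^2,$$
and so $\|\xi-\theta\|\le C/r$. The matrix $\lambda I-Q$ is nonnegative definite with trace $\lambda$. Hence at least $d-1$ eigenvalues of $Q$ are at least $\lambda/2\ge1/\{C(1+r)\}$, and
$$\det Q\ge C^{-d}(1+r)^{-d-2}.$$
Also, $R$ is injective, and $\nabla N=Q\xi\ne0$ away from the origin.

Take a level set of $N$ that contains a point of norm in $[r/2,2r]$. For $r\ge C$, all its points have norm $\asymp r$. By (D) and the coarea formula, the conditional law of $Y$ on this set is proportional to $dS/\|\nabla N\|$. The image of this measure under $\xi$ has density $N^{d-1}/\det Q\le C^dr^{d+2}$ with respect to surface measure on the unit sphere.

We next bound its total mass from below. The ray in any direction $\theta$ meets the level set at some point $\rho\theta$. At that point $D^2\ge\rho^2(1-c^2)$ and $\theta^TQ\theta=E\{s^2(1-c^2)/D^3\}$. Therefore
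$$|\partial_rN|=|\xi^TQ\theta|\le2\theta^TQ\theta+\lambda\|\xi-\theta\|^2\le Cr^{-3}E\{(1+s^2)(1-c^2)^{-1/2}\}.$$
The last expectation has average at most $C$ over uniform $\theta$. By radial projection and Jensen's inequality, the total mass is at least
$$\int\rho^{d-1}|\partial_rN|^{-1}d\theta\ge C^{-d}r^{d+2}|S^{d-1}| .$$
So the conditional density of $\xi(Y)$ with respect to the uniform law is at most $C^d$.

If $D\le ar$ with $1/r\le a\le1/2$, then $\|\xi(Y)-u(x)\|\le Ca$. The level sets considered above have total probability at most $C/r^2$. Hence, for a constant $C_1\ge1$,
$$P(D\le ar)\le(C_1a)^{d-1}/r^2 .$$
For $r\ge2C_1$, split $\mathcal N$ into three parts. The part $D>r/(2C_1)$ contributes at most $C\varepsilon^2/r^2$. The part $1<D\le r/(2C_1)$ contributes at most $C2^{-d}/r^2$, by a dyadic decomposition. The part $D\le1$ contributes at most $Cr^2(C_1/r)^{(d-1)/3}=o(1)/r^2$, by Hölder's inequality. $\square$

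Now define
$$\gamma(r)=E\{k(A)(1-r/A)\},\qquad\omega(r)=\frac r{(1+r)^3},$$
$$n(r,s)=-\partial_r\{k(A)(1-r/A)\}=k(A)s^2\Big\{\frac1{A^3}+\frac r{h^2A(A+r)}\Big\}.$$
For $r,s<r_*$, we have $n\asymp s^2/A^3$. The first and second derivatives of $n$ under $\Lambda$ and $s\partial_s$ are at most $Cn$ in absolute value. By (A1) and (2), $-\Lambda\gamma\asymp\omega$ and $|\Lambda^2\gamma|\le C\omega$.

**Lemma 2:** For $0<r<r_*$ we have $R\ne0$, and for $j\le2$,
$$\|\partial^j(\xi-\theta)\|=\frac{o(1)}{1+r},\qquad|\partial^j(\Gamma-\gamma)|=o(1)\,\omega(r).$$

**Proof of Lemma 2:** Put $q(r)=E\{k(A)r/A\}$ and $W=R-q\theta$. Then $q\asymp r/(1+r)$ and $|\Lambda^jq|\le Cq$. We claim that
$$\|\partial^jW\|=\frac{o(1)\,r}{(1+r)^2},\qquad|\partial^j(\theta^TW)|+|\partial^jE\{k(D)-k(A)\}|=o(1)\,\omega .\tag{4}$$
We differentiate the integrands first and then split the expectation. On $\mathcal N$, the differentiated integrands are at most $C(A/D)^2$, and Lemma 1 applies.

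Off $\mathcal N$, put $y=\theta^TY$ and $B=1/D-1/A=A^{-1}\{(1-2ry/A^2)^{-1/2}-1\}$. Here $-1\le2ry/A^2\le3/4$, and so
$$|\partial^jB|\le Cr\eta/A^3,\qquad|\partial^j(B-ry/A^3)|\le Cr^2\eta^2/A^5 .$$

Let $r\le4L$. Since $R(0)=0$, $W$ is the expectation of
$$k(D)u-k(A)\frac{r\theta}A+k(s)\frac Ys=\{k(D)-k(A)\}u+k(A)B(x-Y)+\Big\{\frac{k(s)}s-\frac{k(A)}A\Big\}Y .$$
The two expressions in braces, and their derivatives, are at most $Cr\eta$ and $Cr/s^2$ respectively. So the component of the differentiated integrand along a fixed unit vector $e$ is at most $Cr\{\eta+(\eta+|e^TY|)/s^2\}$. By (3), which also holds for $|e^TY|$, this proves (4).

Let $r>4L$, so that $k\equiv1$. We use
$$u-r\theta/A=B(x-Y)-Y/A,\qquad\theta^Tu-r/A=r(B-ry/A^3)-yB-ys^2/A^3 .$$
After differentiation, the $e$-component of the first expression is at most $C(\eta+|e^TY|)/r$. The second is at most $C\eta s/r^2$. Again (4) follows.

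Now $U=W/q$ satisfies $\|\partial^jU\|=o(1)/(1+r)$, and $\xi=u(\theta+U)$. Moreover,
$$\|R\|=q+\theta^TW+q\{\|\theta+U\|-1-\theta^TU\}.$$
The last braces vanish to second order in $U$, so they and their derivatives are $o(1)/(1+r)^2$. This proves the lemma. $\square$

By Lemma 2, $\Gamma$ decreases strictly along rays. For $0<t<t_*$, the contour $\{\Gamma=\gamma(t),\,r<r_*\}$ is therefore a graph $r=te^{V_t(\theta)}$. Implicit differentiation gives
$$|V_t|+\|\nabla V_t\|+\|\nabla^2V_t\|_{\rm op}=o(1),\qquad J_t:=1+t\partial_tV_t=1+o(1),\tag{5}$$
where the derivatives are taken on the sphere. Lebesgue measure in these coordinates is $t^{d-1}e^{dV_t}J_t\,dt\,d\theta$.

Let $\sigma$ be the uniform law on the sphere, and let $\nu_t$ be the probability measure proportional to $e^{dV_t}J_t\,d\sigma$. We regard functions on the contour as functions on the sphere. The symbols $E_t$, $\mathrm{Var}_t$, $\mathrm{Cov}_t$ and the $L^2$ norm $\|\cdot\|_t$ refer to $\nu_t$.

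Define $T$ by $\Gamma(Y)=\gamma(T)$, so that $T=(1+o(1))s$. Let $\mu$ be its law, which has no atoms. Let $F^\flat$ be the distribution $\mu(dt)\nu_t(d\theta)$. If $f$ is a function of $\Gamma$ on $\{r<r_*\}$, then $F^\flat=F$.

**Lemma 3:** For $C^1$ functions $\phi$ on the sphere, $a\in\mathbb R^d$ and unit vectors $e$:

(a) $\mathrm{Var}_t\,\phi\le(3/d)\|\nabla\phi\|_t^2$.

(b) $(d-1)\mathrm{Cov}_t(\phi,a^T\theta)=a^TE_t\nabla\phi+o(1)\|a\|\,\|\nabla\phi\|_t$.

(c) $E_t|e^T\theta|=o(1)$ and $E_t(1-|e^T\theta|)^{-20}\le C$.

**Proof of Lemma 3:** First omit the factor $J_t$. By the Bakry–Émery criterion [4, Section 4.8], a measure $e^{-\Phi}d\sigma$ with $\mathrm{Ric}+\nabla^2\Phi\ge\rho>0$ has Poincaré constant at most $1/\rho$. Here $\mathrm{Ric}=d-2$, and (5) allows $\rho=d/2$. This gives (a).

For $l=a^T\theta$, integration by parts gives
$$a^TE_t\nabla\phi=(d-1)\mathrm{Cov}_t(\phi,l)-d\,\mathrm{Cov}_t(\phi,\nabla V_t^T\nabla l).$$
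The gradient of $\nabla V_t^T\nabla l$ is $o(1)\|a\|$, so (a) yields (b). Restoring $J_t=1+o(1)$ changes a covariance by $o(1)$ times the product of the standard deviations. So (a) and (b) hold for $\nu_t$.

Finally, $d\nu_t/d\sigma\le e^{o(1)d}$. Under $\sigma$, the density of $e^T\theta$ at $c$ is at most $C\sqrt d(1-c^2)^{(d-3)/2}$. So, for each fixed $a_0>0$, the region $|e^T\theta|>a_0$ contributes $o(1)$ to both expectations in (c). $\square$

A *rigid field* is a field $v(x)=\Omega x+b$ with $\Omega^T=-\Omega$. It displaces the contours radially with speed
$$w=\frac{v^T\nabla\Gamma}{\partial_r\Gamma}=v^T\theta+\frac{v^T\nabla_S\Gamma}{\Lambda\Gamma}.$$
Put $g(t)=E_t\nabla_Sw\in\mathbb R^d$, which plays the role of the velocity of the centre of the contour. Define the norms
$$[w]=\sup_{0<r<r_*,\,\theta}\frac{|w|+|\Lambda w|+\|\nabla_Sw\|}{1+r},\qquad[g]=\sup_{0<t<t_*}\frac{\|g(t)\|}{1+t}\le C[w].$$
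Lemma 2 gives the first inequality below, and letting $r\to0$ gives the second:
$$[w]\le C(\|\Omega\|_{\rm op}+\|b\|),\qquad\|b\|\le2[w].\tag{6}$$

**Lemma 4:** Let $\phi$ be $C^1$ near the contour with index $t$, and let $\Pi$ denote projection orthogonal to the radial direction. For every $a\in\mathbb R^d$,
$$\big|E_t(v^T\nabla\phi)-a^Tg(t)\big|\le C(1+t)[w]\Big\{\|\Pi(\nabla\phi-a)\|_t+o(1)\big(\|\nabla\phi\|_t+\|a\|\big)\Big\}.$$

**Proof of Lemma 4:** Write points as $s\theta'$. The field $\phi\,(v-w\theta')$ is tangent to the contours. Its divergence therefore integrates to zero against every smooth function of the contour index supported near $t$. So the divergence has $E_t$-mean zero. Since $\mathrm{div}\,v=0$, this reads
$$E_t(v^T\nabla\phi)=E_t(w\,\partial_s\phi)+E_t(\phi\zeta),\qquad\zeta=\mathrm{div}(w\theta')=\frac{\Lambda w+(d-1)w}s .$$
Taking $\phi=1$ gives $E_t\zeta=0$. Hence
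$$E_t(v^T\nabla\phi)=E_t(w\,\partial_s\phi)+\mathrm{Cov}_t(\phi,\Lambda w/s)+(d-1)\mathrm{Cov}_t(\phi,w/s).\tag{7}$$

Put $M=(1+t)[w]$. As functions on the sphere, $\phi$ and $w/s$ have gradients
$$s\,\Pi\nabla\phi+s(\partial_s\phi)\nabla V_t\qquad\text{and}\qquad\{\nabla_Sw+o(1)M\}/t .$$
By Lemma 3(a), the standard deviation of $w/s$ is at most $CM/(t\sqrt d)$. Since $E_t\zeta=0$, its mean is at most $CM/(td)$ in absolute value. So $\|w\|_t=o(1)M$. The standard deviation of $\phi$ is at most $Ct\|\nabla\phi\|_t/\sqrt d$. Thus the first two terms in (7) are $o(1)M\|\nabla\phi\|_t$.

In the last term, write $\phi=t\,a^T\theta'+\phi_1$. By Lemma 3(b), the linear part contributes $a^Tg(t)+o(1)M\|a\|$. The gradient of $\phi_1$ on the sphere is
$$s\,\Pi(\nabla\phi-a)+(s-t)\Pi a+s(\partial_s\phi)\nabla V_t .$$
Applying Lemma 3(a) to both $\phi_1$ and $w/s$ cancels the factor $d-1$ and gives the stated bound. $\square$

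Define
$$\kappa_x(y)=k(\|x-y\|)\{1-\xi(x)^Tu(x-y)\},$$
$$\Delta(v)=\sup_{x,\ j\le1}(1+r)^2\Big|\int v(y)^T\partial^j\nabla_y\kappa_x(y)\,d(F-F^\flat)(y)\Big|,$$
where $\partial^j$ acts on $x$. The next lemma is the main estimate.

**Lemma 5:** There is a linear map $\ell$ from rigid fields to $\mathbb R^d$ such that $\ell(v)=0$ implies $[w]\le C\Delta(v)$.

**Proof of Lemma 5:** The depth is unchanged when $x$ and $Y$ undergo the same rigid motion. Differentiating this relation gives
$$-w(x)\,\partial_r\Gamma(x)=-v(x)^T\nabla\Gamma(x)=E\{v(Y)^T\nabla_y\kappa_x(Y)\}.\tag{8}$$

(i) *Expansion of the kernel.* Put $\mathcal E(r,s)=(1+s)/\{(1+r)A\}$. Then $s/A^2\le2\mathcal E$ and $n\le C\mathcal E$. By (A1) and (2),
$$\int(1+t)\,\mathcal E(r,t)\,\mu(dt)\le C/(1+r)^2 .\tag{9}$$
Direct differentiation gives
$$\nabla_y\kappa_x=k(D)\big\{h^{-2}(1-\xi^Tu)(x-y)+(I-uu^T)\xi/D\big\}.$$
By Lemma 2, replacing $\xi$ by $\theta$ changes this expression and its derivatives $\partial^1$ by $o(1)\mathcal E(A/D)^2$. We also have
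$$(I-uu^T)\theta/D=s\{(s-rc)\theta+(r-sc)\theta'\}/D^3 .$$
So the new expression has the form $a_1(r,s,c)\theta+a_2(r,s,c)\theta'$, where $a_1(r,s,0)=n(r,s)$. The functions $a_i$, $\Lambda a_i$, $\partial_ca_i$ and $\Lambda\partial_ca_i$ are bounded by $C\mathcal E(A/D)^7$. On $\mathcal N$, we have $\mathcal E\asymp1/A$ and the direct bound $\|\partial^j\nabla_y\kappa_x\|\le CA/D^2$. Hence, on and off $\mathcal N$,
$$\|\partial^j\nabla_y\kappa_x\|\le C\mathcal E(A/D)^2,\qquad j\le1.\tag{10}$$

Now $(A/D)^2\le1/(1-|c|)$. By Lemma 3(c), both $c$ and $\partial_\alpha c$ are $o(1)$ in $L^4(\nu_t)$. The mean value theorem in $c$, together with $s=(1+o(1))t$, gives
$$\big\|\Pi\big(\partial^j\nabla_y\kappa_x-\partial^j\{n(r,t)\theta\}\big)\big\|_t=o(1)\mathcal E(r,t),\qquad\|\partial^j\nabla_y\kappa_x\|_t\le C\mathcal E(r,t).$$

(ii) *The equation for $g$.* Apply Lemma 4 with $\phi=\partial^j\kappa_x$ and $a=\partial^j\{n(r,t)\theta\}$. This is allowed on every contour except the one through $x$. Integrating over $\mu$ and using (8) and (9), we get
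$$\Big|\partial^j\Big\{-w\,\partial_r\Gamma-\theta^T\!\int n(r,t)g(t)\,\mu(dt)\Big\}\Big|\le\frac{o(1)[w]+\Delta(v)}{(1+r)^2},\qquad j\le1 .$$
Put
$$\bar n(r)=\int n(r,t)\mu(dt),\qquad P_r(dt)=\frac{n(r,t)\mu(dt)}{\bar n(r)},\qquad m(r)=\int g\,dP_r .$$
Here $\bar n\asymp(1+r)^{-3}$. By Lemma 2, the ratio $-\partial_r\Gamma/\bar n$ is $1+o(1)$, and its derivatives $\partial^1$ are $o(1)$. By (9), $\|m\|+\|\Lambda m\|\le C(1+r)[g]$. Therefore, with $\beta=o(1)[w]+C\Delta(v)$,
$$[w-m^T\theta]\le\beta,\qquad[w]\le C[g]+\beta .\tag{11}$$
Now $\nabla_S(m^T\theta)=m-(m^T\theta)\theta$. Take $E_t$, and use (5) and Lemma 3(c). After enlarging $\beta$ to another quantity of the same form,
$$\Big\|g(t)-\int g\,dP_t\Big\|\le\beta(1+t).\tag{12}$$

(iii) *The maximum principle.* Since $r^2+t^2\le(1+r^2)(1+t^2)$,
$$\pi(dt):=C^{-1}t^2(1+t^2)^{-3/2}\mu(dt)\ \le\ P_r(dt)\ \le\ C(1+r)^3t^{-1}\mu(dt).$$
The measure $\pi$ has mass $p\ge1/C$. Define $\ell(v)=\int g\,d\pi$.

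Suppose that $\ell(v)=0$. Then $P_t$ in (12) can be replaced by the positive measure $P_t-\pi$, which has mass $1-p$. For $\rho\ge1$, let $S(\rho)=\rho^{-1}\sup_{t\le\rho}\|g(t)\|$. This is a bounded function. Splitting the integral at $\rho$ gives
$$\rho S(\rho)\le(1-p)\rho S(\rho)+C\rho^3\int_{t>\rho}S(t)\,\mu(dt)+2\rho\beta .$$
Consequently,
$$S(\rho)\le C\beta+C\int_{t>\rho}S(t)\,t^2\mu(dt).$$
Iterating, as in Gronwall's inequality, gives $S\le C\beta\exp(C\,ET^2)\le C\beta$. So $[g]\le C\beta$, and (11) yields $[w]\le o(1)[w]+C\Delta(v)$. Since $[w]$ is finite by (6), the lemma follows. $\square$

**Lemma 6:** Let $d\ge2$ and $0<h\le\infty$. Let $\mathcal U$ be an open set on which $\Gamma_h$ is $C^1$ with nonzero gradient. If (B$_h$) holds, then $f$ is a Borel function of $\Gamma_h$ almost everywhere on $\mathcal U$.

**Proof of Lemma 6:** Let $f_a$ be the density of $N_d(a,I)$. Both $f_a$ and its depth are functions of $\|x-a\|$. Put $z_a(x)=(\Gamma_h(x),\|x-a\|)$. For each rational $\lambda>0$, (B$_h$) gives a $z_a$-measurable set lying between $\{f>\lambda f_a\}$ and $\{f\ge\lambda f_a\}$, up to null sets. Hence $f=\Phi_a(z_a)$ almost everywhere for some Borel $\Phi_a$.

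Let $x\ne x'$ be Lebesgue points of $f$ in $\mathcal U$ with equal depth. Choose $a$ on their bisecting hyperplane, off the lines $x+\mathbb R\nabla\Gamma_h(x)$ and $x'+\mathbb R\nabla\Gamma_h(x')$. Then $z_a$ is a submersion at both points and takes the same value there. In local coordinates, the averages of $|\Phi_a-f(x)|$ and of $|\Phi_a-f(x')|$ over small discs about this value both tend to zero. So $f(x)=f(x')$.

By Lusin's theorem, almost all Lebesgue points lie in a countable union of compact sets of Lebesgue points on which $f$ is continuous. So the resulting function of $\Gamma_h$ can be taken to be Borel. $\square$

**Proof of Theorem 1:** (a) For spherical distributions, SPD decreases strictly with the distance from the centre [5, Lemma 1]. So ellipticity implies (D), and (D) implies (B).

Conversely, the matrix $Q=\nabla R$ is positive definite because $F$ has a density. Hence $\nabla\Gamma=-Q\xi\ne0$ away from the spatial median. By Lemma 6, (B) implies (D).

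Assume (D). We are in Case I, $F^\flat=F$ and $\Delta\equiv0$. By Lemma 5, every $v$ in the kernel of $\ell$ has $w=0$. By (6), it also has $b=0$. The kernel has dimension at least $d(d-1)/2$, so it consists of all the fields $\Omega x$. Thus $(\Omega x)^T\nabla\Gamma=0$ for every skew-symmetric $\Omega$. It follows that $\Gamma$, and hence $f$, is radial.

(b) Sufficiency is immediate, since $f$ is then a non-decreasing function of $\Gamma$. Conversely, optimality for all translates and Fubini's theorem show that $\Gamma(x)>\Gamma(x')$ implies $f(x)\ge f(x')$ for almost all pairs. Let $\psi(t)$ be the essential supremum of $f$ on $\{\Gamma<t\}$. Then $\psi(\Gamma)\le f\le\psi(\Gamma+)$ almost everywhere. The function $\psi$ is non-decreasing, so it has countably many jumps, and the level sets of $\Gamma$ are null. Hence $f=\psi(\Gamma)$ almost everywhere, and part (a) applies. $\square$

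**Remark 1:** Let $\mathrm{Cov}\,Z=I$ and $d\ge4$. If the density of $Z$ is at most $M^d$, then $P(\|z-Z\|\le a\sqrt d)\le(\sqrt{2\pi e}\,Ma)^d$. This gives (A1).

Next, split the coordinates into $N=\lfloor d/(j+1)\rfloor\ge1$ blocks of size $j+1$, discarding any remainder. Let $D_i$ be the norm of the $i$-th block of $z-Z$. By Jensen's inequality,
$$\|z-Z\|^{-j}\le N^{-j/2-1}\sum_iD_i^{-j}.$$
If the blocks have bounded densities, the $ED_i^{-j}$ are bounded. Isotropic log-concave laws of a fixed dimension have uniformly bounded densities, and log-concave laws satisfy reverse Hölder inequalities for norms and linear forms [15]. Taking $j=3$ and $j=20$ proves the claims made about (A1) and (A2). Corollary 1 follows.

**Proof of Theorem 2:** We are in Case II, with $\varepsilon=d^{-1/2}$. The left sides in (a) and (b) are bounded, so we may assume that $\delta=\delta(F)$ is below a small constant depending on $L$.

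A law $G$ whose density is a function of $\Gamma$ has conditional laws $\nu_t$. So $H(G,F^\flat)$ equals the distance between the laws of the contour index under $G$ and $F$, which is at most $H(G,F)$. Hence $H(F,F^\flat)\le2\delta$.

By (10),
$$(1+r)^2\|\partial^j\nabla_y\kappa_x\|\le C(1+s)^3(1+1/D)^2 .$$
The right side is bounded in $L^4(F)$, by (A2) and Hölder's inequality. It is also bounded in $L^4(F^\flat)$, by $D^2\ge s^2(1-|c|)$ and Lemma 3(c). For any $\phi$,
$$\Big|\int\phi\,d(F-F^\flat)\Big|\le H(F,F^\flat)\big(\|\phi\|_{L^2(F)}+\|\phi\|_{L^2(F^\flat)}\big).$$
Therefore
$$\Delta(v)\le C\delta\big(\|v\|_{L^4(F)}+\|v\|_{L^4(F^\flat)}\big).\tag{13}$$

Consider the plane rotations $\Omega=e'e^T-ee'^T$, with $e,e'$ orthonormal. Let $w_\Omega$ be the speed associated with $\Omega x$, and let $\Theta=\sup[w_\Omega]$, which is finite by (6). At $\theta=e$ on a contour, $w_\Omega/r=-e'^T\nabla V_t$. Using this identity and its derivative in $t$, we get
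$$\|\nabla V_t\|+\|\nabla\log J_t\|\le C\Theta(1+1/t).\tag{14}$$

Under the law proportional to $e^{dV_t}d\sigma$, integration by parts bounds the mean of $e^T\theta$ by $2\sup\|\nabla V_t\|$. The Poincaré inequality, applied to the centred variable and to its square, bounds the fourth central moment by $C/d^2$. So (14) gives $\|\Omega y\|_{L^4(F^\flat)}\le C(d^{-1/2}+\Theta)$. By (A2) and (2), $\|\Omega y\|_{L^4(F)}\le Cd^{-1/2}$.

If a constant field $b$ has $\ell(b)=0$, then (6), (13) and Lemma 5 give $\|b\|\le C\delta\|b\|$, and so $b=0$. Hence for each plane rotation there is a field $v=\Omega x+b$ with $\ell(v)=0$. Its speed $w$ satisfies
$$[w]\le C\delta(d^{-1/2}+\Theta+\|b\|),\qquad\|b\|\le2[w],\qquad[w_\Omega]\le[w]+C\|b\| .$$
For small $\delta$, these inequalities give $\Theta\le C\delta/\sqrt d$.

Let $p_t=d\nu_t/d\sigma$. The Poincaré inequality for $\sigma$ and (14) give
$$H^2(\nu_t,\sigma)\le2\,\mathrm{Var}_\sigma\sqrt{p_t}\le\frac Cd\sup\|\nabla\log p_t\|^2\le C\delta^2(1+1/t)^2 .$$
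Integrate over $\mu$, and use $H(F,F^\flat)\le2\delta$. The law of $(T,\theta')$ under $F$ is then within Hellinger distance $C\delta$ of $\mu\otimes\sigma$. This proves (a).

We can now construct a uniform $\theta^\circ$, independent of $T$, with $P(\theta^\circ\ne\theta')\le C\delta$. Fix a unit vector $e$ and put $Y^\circ=T\exp\{V_T(e)\}\,\theta^\circ$, which is spherically symmetric. On $\{\theta^\circ=\theta'\}$, (14) gives $\|Y-Y^\circ\|\le C\delta(1+T)/\sqrt d$. Multiplying by $\sqrt d$ restores the original scale and proves (b). $\square$

**Proof of Theorem 3:** We are in Case III. By Lemmas 2 and 6, each of (B$_h$) and (D$_h$) makes $f$ a function of $\Gamma$ on $\{0<r<4L\}$. So $F^\flat=F$. As in the proof of Theorem 1, $\Gamma$ is radial on this ball. The ball contains the support of $F$, and hence $f$ is radial.

Conversely, let $F$ be spherical. Its centre is a zero of $R$, and we take it as the origin. Then $\Gamma$ is radial, and it decreases strictly for $r<4L$ by Lemma 2. For $r\ge2L$, we have $\Gamma=E\{k(D)(1-\theta^Tu)\}$, and both factors are nonnegative and decreasing in $r$. So (D$_h$) holds. $\square$

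**Proof of Theorem 4:** Let $\varphi$ be the standard normal density. Up to a constant factor, $\Gamma_h=M_h-\|R_h\|$, where
$$M_h(x)=\int\varphi(y)f(x-hy)\,dy,\qquad R_h(x)=\int\varphi(y)u(y)f(x-hy)\,dy .$$
Fix two coordinates $i,j$, and write $\{f,\phi\}=\partial_if\,\partial_j\phi-\partial_jf\,\partial_i\phi$.

Suppose that (B$_h$) or (D$_h$) holds. By Lemma 6 and continuity, $\{f,\Gamma_h\}=0$ wherever $R_h\ne0$. Hence, at every $x$,
$$4\|R_h\|^2\{f,M_h\}^2=\{f,\|R_h\|^2\}^2 .\tag{15}$$
For fixed $x$, both sides are real analytic in $h>0$, as one sees by changing variables to put $h$ into the Gaussian factor. So, if the scales in question accumulate in $[0,\infty)$, then (15) holds along a sequence $h\to0$.

With $a=d^{-1}\int\|y\|\varphi(y)\,dy$, Taylor's formula gives
$$\nabla M_h=\nabla f+\tfrac12h^2\nabla\Delta f+O(h^3),\qquad R_h=-ah\nabla f+O(h^3),\qquad\nabla R_h=-ah\nabla^2f+O(h^3),$$
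where $\Delta$ is now the Laplacian. The terms of order $h^4$ in (15) give $\{f,\|\nabla f\|^2\}=0$. The right side of (15) is then $O(h^8)$, and the terms of order $h^6$ give $\{f,\Delta f\}=0$.

Take $x_0$ with $\nabla f(x_0)\ne0$. Let $\mathcal S$ be the component of $\{f=f(x_0),\ \nabla f\ne0\}$ that contains $x_0$. Both $\|\nabla f\|$ and $\Delta f$ are constant on $\mathcal S$, and in particular $\mathcal S$ is closed. It is bounded, because $f(x_0)>0$ and a uniformly continuous density vanishes at infinity.

In a neighbourhood of $\mathcal S$, both $\|\nabla f\|$ and $\Delta f$ are functions of $f$. So the level sets there are parallel hypersurfaces of constant mean curvature. By Alexandrov's theorem [2], a compact connected embedded hypersurface of constant mean curvature is a sphere. These level sets are therefore concentric spheres.

The centre is locally constant on the connected set $\{\nabla f\ne0\}$, so it is a single point $x_*$. Thus $\nabla f(x)$ is parallel to $x-x_*$ for all $x$, and $f$ is radial. This contradicts the assumption that $F$ is not $\Sigma$-elliptic. $\square$
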